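# SWEEP: A short proof of a corrected FITNESS regret bound for streams with drift and outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

An online anomaly detector must keep estimating normal behaviour while the data drifts and some samples are corrupted. The main theorem of Sankararaman et al. (2022) states that their algorithm, FITNESS, does this about as well as an oracle that knows how far back to average. We ask, '*How simply can this guarantee be proved?*' As published, it cannot be proved, because it is false: one unit shift of a Gaussian mean gives FITNESS linear regret, while the stated bound is $O(\sqrt T\log T)$. We therefore prove a corrected theorem. We replace the stopping rule by one sweep of projections onto balls, and obtain the stated bound, under the original hypotheses, up to a factor $1+O(1/\sqrt{\log T})$. The proof is two paragraphs long and self-contained. We also show that no algorithm can replace this factor by exactly $1$.

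## 1. Introduction

A simple way to score a point in a stream is by its distance from the current mean. That mean must be estimated from the past. Long windows average out noise, while short windows avoid stale and corrupted samples.

Sankararaman et al. (2022), henceforth SNSS, describe this trade-off by an oracle window $J^*(t)$, the first length at which the bias becomes significant. Their main result, SNSS Theorem 6.2, bounds the regret of FITNESS in terms of $J^*(t)$. We look for the simplest proof of that bound.

### 1.1. What can and cannot be proved

**We do not prove SNSS Theorem 6.2 as printed. We disprove it.** Our corrected theorem keeps the data model, the adversary, the oracle window, the algorithm's inputs, the confidence level and the order of the running time. It changes the algorithm, and it changes the leading constant from $2$ to $2+o(1)$. We prove that both changes are necessary.

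### 1.2. Main Contributions

- We give a two-paragraph proof of the corrected bound (Theorem 6.1). It needs no stopping index, comparison between windows, or case analysis. It bounds the error at each non-anomalous time, and not only the sum.
- We give a counterexample to the published theorem for every value of its constant $C$ (Proposition 5.1), and a bound that FITNESS does satisfy (Proposition 5.2).
- We show that no algorithm attains the published constant exactly (Proposition 4.1).
- We derive one regret bound covering stationary streams, arbitrary drift and arbitrary corruptions together (Corollary 6.2).

## 2. Related Work

**Adaptive window selection.** Matching an oracle window by comparing estimates across scales is due to Lepski (1990). The closest earlier work is the intersection of confidence intervals (ICI) rule of Goldenshluger and Nemirovski (1997); see also Katkovnik (1999). We borrow its central observation, that all confidence sets up to the oracle scale contain the target. Belomestny and Spokoiny (2007) combine local estimates recursively instead of selecting one. Section 6.4 compares our proof with the Lepski and ICI arguments.

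**Learning under drift.** Mazzetto and Upfal (2023), Huang and Wang (2023) and Han et al. (2024) select windows by comparing long ones with shorter ones. Baby et al. (2025) avoid selection through wavelet soft-thresholding. Sankararaman and Narayanaswamy (2023) handle drift and corruptions with clipped stochastic gradient descent. These papers analyse other algorithms against other benchmarks. We know of no earlier report of the error in SNSS Theorem 6.2, and no earlier use of the sweep below for this problem.

**Proof techniques.** Our tools are standard. Projection onto a convex set does not increase the distance to any point of the set, a fact that also underlies projected online gradient descent (Zinkevich, 2003). Our tail bound uses Gaussian linearization, as in Hsu et al. (2012). Corollary 6.2 uses segmentation into nearly stationary pieces, as in Huang and Wang (2023). Proposition 4.1 uses Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

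## 3. Problem Setting

### 3.1. Notations and Definitions

**Definition 3.1** (Corrupted stream). At times $t=1,\dots,T$ the algorithm observes
$$X_t=\mu_t+Z_t+c_t\in\mathbb R^d .$$
The means $\mu_t$ are deterministic. The noise vectors $Z_t$ are independent and, for a known $\sigma>0$, satisfy
$$\mathbb E\, e^{\langle v,Z_t\rangle}\le e^{\sigma\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d .$$
The corruptions $c_t$ are arbitrary and may depend on the entire noise sequence. The set of *non-anomalous* times is $\mathcal T:=\{t:c_t=0\}$.

This includes the setting of SNSS, where the noise is centred Gaussian with covariance of operator norm at most $\sigma$.

Fix $\delta\in(0,1)$ and any $C>0$, for instance the absolute constant used by SNSS. Put
$$\lambda:=\log(T^2/\delta),\qquad L:=C\sqrt{d\sigma}\,\lambda,\qquad \ell:=\sqrt{\sigma(2d+4\lambda)} .$$
Here $L$ is the threshold of SNSS, and $\ell$ will bound the noise. For $T\ge2$ we have $\lambda\ge\log4$, so
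$$\frac{\ell}{L}\le\frac{\sqrt{2+4\lambda}}{C\lambda}\le\frac1C\sqrt{\frac6\lambda}. \tag{1}$$
Thus $\ell/L\to0$ as $T\to\infty$. The first inequality also gives $\ell\le L$ whenever $C\ge 2$ and $T\ge2$.

For $1\le j\le t$, let $\bar X_{t,j}$ and $\bar Z_{t,j}$ be the averages of $X_s$ and $Z_s$ over $t-j<s\le t$. Then
$$\bar X_{t,j}-\mu_t=b_{t,j}+\bar Z_{t,j},\qquad\text{where}\quad b_{t,j}:=\frac1j\sum_{s=t-j+1}^{t}(\mu_s+c_s)-\mu_t . \tag{2}$$

**Definition 3.2** (Oracle window). For $t\in\mathcal T$, let $m_t$ be the largest $m\le t$ such that $\|b_{t,j}\|\le L/\sqrt j$ for all $j\le m$.

In words, every window of length at most $m_t$ has small bias. Since $b_{t,1}=0$, we have $m_t\ge1$. In the notation of SNSS Definition 6.1, $m_t=J^*(t)-1$.

### 3.2. Performance Measure

After seeing $X_t$, the algorithm outputs an estimate $\widehat\mu_t$. Its regret is
$$R_T:=\sum_{t\in\mathcal T}\|\widehat\mu_t-\mu_t\| .$$
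SNSS Theorem 6.2 asserts that, with probability at least $1-\delta$, FITNESS satisfies
$$R_T\le\sum_{t\in\mathcal T}2C\sqrt{\frac{d\sigma}{J^*(t)-1}}\log\frac{T^2}{\delta}=\sum_{t\in\mathcal T}\frac{2L}{\sqrt{m_t}}. \tag{$\star$}$$

We use two conventions in reading $(\star)$. First, the sum runs over $\mathcal T$. SNSS define $J^*(t)$ only there, and use this range when proving their Corollary 6.5.

Second, the right side depends on the corruptions, so we read $(\star)$ for each corruption sequence. Our upper bounds hold for all corruption sequences on one event. One may therefore take suprema over corruptions on both sides, to match the definition of regret in SNSS.

Neither convention affects the counterexample in Section 5, which has no corruptions.

## 4. Lower Bounds

We first show that the exact constant in $(\star)$ is out of reach for every algorithm.

**Proposition 4.1.** *Let $d=\sigma=1$ and $T=k^2$ for an integer $k\ge2$. For every algorithm, possibly randomized, there is a stream with standard Gaussian noise and deterministic corruptions on which $(\star)$ fails with probability at least*
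$$\tfrac12-\tfrac32\,L\,T^{-1/4}.$$

For fixed $C$ and $\delta<1/2$, this exceeds $\delta$ when $T$ is large. A theorem that allows any number of corruptions, as SNSS Theorem 6.2 does, must therefore have a leading constant larger than $2$. The proof is in Section 8.

## 5. A Natural Approach That Fails

FITNESS (SNSS Algorithm 1) compares each window with the newest sample. At time $t$, it *accepts* the length $j$ if
$$\|\bar X_{t,j}-X_t\|\le L\left(1+\frac{2}{\sqrt j}\right). \tag{3}$$
Let $B_t$ be the largest $k\le t$ such that $1,\dots,k$ are all accepted. The output is $\bar X_{t,B_t}$.

This is the convention of SNSS Lemma 14.4 and Remark 6.3. Their pseudocode, read literally, outputs the first rejected window instead. No window is rejected in our counterexample, so the distinction does not matter there.

### 5.1. One change point gives linear regret

**Proposition 5.1.** *Let $d=\sigma=1$. Let $T$ be even and large enough that $\ell\le L/2$, and let $0<h\le L/2$. Consider the uncorrupted stream with standard Gaussian noise and*
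$$\mu_t=0\ \text{ for } t\le T/2,\qquad \mu_t=h\ \text{ for } t>T/2.$$
*The right side of $(\star)$ is at most $6L\sqrt T$. Yet with probability at least $1-\delta$, FITNESS has*
$$R_T\ge hT/4-\ell\sqrt T .$$

The proof is in Section 11. Fix any $C>0$ and $\delta<1/2$, and take $h=1$. The regret is at least $T/4-o(T)$, against a claimed $O(\sqrt T\log T)$. So SNSS Theorem 6.2 is false, and no extra constant or logarithmic factor repairs it.

For a finite example, take $C=2$, $\delta=0.01$, $T=10^4$ and $h=23$. The claimed bound is below $28{,}000$, while the regret exceeds $56{,}000$ with probability at least $0.99$.

### 5.2. Why does the published proof fail?

SNSS Lemmas 14.4 and 14.5 show that a window with small bias is accepted. Their Corollary 14.6 asserts the converse, that an accepted window has bias at most $L/\sqrt j$. The converse does not follow. The threshold in (3) never drops below $L$, so a bias of $L/2$ can pass at every length.

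The valid direction gives the following bound, also proved in Section 11.

**Proposition 5.2.** *Suppose $\ell\le L$. With probability at least $1-\delta$, for every $t\in\mathcal T$, FITNESS has $B_t\ge m_t$ and*
$$\|\widehat\mu_t-\mu_t\|\le\frac{2L}{\sqrt{m_t}}+2L\cdot\mathbf 1(B_t>m_t).$$
*On the same event, $(\star)$ holds provided that every $t\in\mathcal T$ has either $m_t=t$ or $\|b_{t,m_t+1}\|>5L$.*

## 6. The SWEEP Algorithm

SWEEP places a ball around each window average and projects onto these balls in turn, *from the longest window to the shortest*.

> **Algorithm** SWEEP
>
> **Input:** $\sigma$, $\delta$, $T$, $C$.
>
> At each time $t$:
> 1. Receive $X_t$ and set $\theta\leftarrow\bar X_{t,t}$.
> 2. For $j=t,t-1,\dots,1$, replace $\theta$ by its nearest point in
> $$K_{t,j}:=\Big\{x:\ \|x-\bar X_{t,j}\|\le (L+\ell)/\sqrt j\Big\}.$$
> 3. Output $\widehat\mu_t:=\theta$.

Projection onto a ball with centre $y$ and radius $r$ is the map
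$$\theta\mapsto y+\frac{r\,(\theta-y)}{\max(r,\|\theta-y\|)} .$$
Using prefix sums, time $t$ costs $O(td)$ operations, the same as FITNESS.

### 6.1. Regret Guarantee for SWEEP

**Theorem 6.1.** *With probability at least $1-\delta$, simultaneously for all corruption sequences and all $t\in\mathcal T$, SWEEP satisfies*
$$\|\widehat\mu_t-\mu_t\|\le\frac{2(L+\ell)}{\sqrt{m_t}} .$$
*Consequently,*
$$R_T\le\Big(1+\frac\ell L\Big)\sum_{t\in\mathcal T}2C\sqrt{\frac{d\sigma}{J^*(t)-1}}\log\frac{T^2}{\delta}.$$

The proof is in Section 9. By (1), the prefactor is $1+O(1/\sqrt{\log T})$. By Proposition 4.1, it cannot be replaced by $1$.

### 6.2. SWEEP is Competitive, Adaptive and Robust

Let $\Upsilon$ be the number of corrupted times. Let $\Phi:=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|$ be the total drift, as in SNSS Section 5.1.

**Corollary 6.2.** *Suppose $\ell\le L$. With probability at least $1-\delta$, SWEEP satisfies*
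$$R_T\le 8L\sqrt{(\Upsilon+1)T}+9\,(LT)^{2/3}\,\Phi^{1/3}.$$

The proof is in Section 10. The bound combines the three rates that SNSS state separately: $\sqrt T$ for stationary streams, $T^{2/3}\Phi^{1/3}$ for drift, and $\sqrt{\Upsilon T}$ for corruptions. It does not require the drift to be steady or the corruptions to be large.

### 6.3. The key idea in SWEEP

The algorithm never needs to discover which windows are biased. Windows longer than $m_t$ may send $\theta$ anywhere, but they are processed first. The ball at length $m_t$ then brings $\theta$ close to $\mu_t$, wherever $\theta$ was. Every later ball contains $\mu_t$, so no later projection can increase the error.

### 6.4. Comparison with earlier arguments

The argument in SNSS uses a concentration bound, three lemmas and the false corollary discussed in Section 5.2. Ours uses a concentration bound and one property of projections.

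Classical rules could also repair the algorithm. A Lepski-type rule compares pairs of windows and loses a factor $3$ in its usual analysis, where we lose $2$. The analysis of Han et al. (2024), for example, first bounds a bias proxy and then splits into cases according to the selected window.

The ICI rule is closer, and its analysis is also short. It would find the largest $k$ with $K_{t,1}\cap\dots\cap K_{t,k}\ne\emptyset$, and any point of that intersection satisfies the bound of Theorem 6.1. This route needs a data-dependent index $k$, an argument that $k\ge m_t$, and a procedure for finding a common point of many balls in $\mathbb R^d$. The sweep removes all three.

## 7. Conclusions and Future Work

The regret bound stated for FITNESS fails for that algorithm. It holds for a sweep of projections, with an asymptotically optimal leading constant and a very short proof. Our lower bound on the constant corrupts all but one sample. We leave open whether some algorithm attains $(\star)$ exactly when corruptions are few or absent.

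# APPENDIX

## 8. Lower Bound Proof from Section 4

*Proof of Proposition 4.1.* Put $\rho:=L/\sqrt k$ and $\eta:=3L/k$, so that $\eta\le3\rho$. Define two vectors in $\mathbb R^T$:
$$\nu=(\underbrace{0,\dots,0}_{T-k},\ \underbrace{\rho,\dots,\rho}_{k-1},\ 0),\qquad 
\nu'=(\underbrace{0,\dots,0}_{T-k},\ \underbrace{\rho+\eta,\dots,\rho+\eta}_{k-1},\ 2\rho+\eta).$$
Let $c_s=1$ for $s<T$, and $c_T=0$. The first stream has $\mu_s=\nu_s-c_s$, and the second has $\mu_s=\nu'_s-c_s$. Their observations have laws $P=\mathcal N(\nu,I)$ and $P'=\mathcal N(\nu',I)$.

In both streams $\mathcal T=\{T\}$, so $(\star)$ reads $|\widehat\mu_T-\mu_T|\le2L/\sqrt{m_T}$.

- In the first stream, $|b_{T,j}|\le\rho\min(j,k)/j\le\rho\sqrt{k/j}=L/\sqrt j$ for all $j\le T$. Hence $m_T=T$, and $(\star)$ requires $\widehat\mu_T\le2L/k$.
- In the second stream, $|b_{T,j}|\le\rho\le L/\sqrt j$ for all $j\le k$. Hence $m_T\ge k$, and $(\star)$ requires $\widehat\mu_T\ge(2\rho+\eta)-2\rho=3L/k$.

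These requirements are incompatible, so the two failure probabilities sum to at least $1-\mathrm{TV}(P,P')$. We apply Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, with $\mathrm{KL}(P\|P')=\|\nu-\nu'\|^2/2$. This gives
$$\mathrm{TV}(P,P')\le\tfrac12\sqrt{(k-1)\eta^2+(2\rho+\eta)^2}\le\tfrac12\sqrt{9\rho^2+25\rho^2}\le3\rho=3LT^{-1/4}.$$
One of the two failure probabilities is therefore at least $\frac12-\frac32LT^{-1/4}$. ∎

## 9. Proof of Theorem 6.1

**The noise.** Fix $j\le t$ and let $W:=\sqrt{j/\sigma}\,\bar Z_{t,j}$. By independence, $\mathbb E e^{\langle v,W\rangle}\le e^{\|v\|^2/2}$ for all $v$. For a standard Gaussian vector $G$ independent of $W$, integrating in the two possible orders gives
$$\mathbb E\,e^{\|W\|^2/4}=\mathbb E\,e^{\langle G,W\rangle/\sqrt2}\le\mathbb E\,e^{\|G\|^2/4}=2^{d/2}.$$
By Markov's inequality, $\mathbb P[\|W\|^2>2d+4\lambda]\le 2^{d/2}e^{-d/2-\lambda}\le\delta/T^2$. A union bound shows that the event
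$$\mathcal E:=\big\{\|\bar Z_{t,j}\|\le\ell/\sqrt j\ \text{ for all }1\le j\le t\le T\big\}$$
has probability at least $1-\delta$. This event does not involve the corruptions.

**The sweep.** Assume $\mathcal E$ and fix $t\in\mathcal T$. By (2) and Definition 3.2, $\mu_t\in K_{t,j}$ for every $j\le m_t$. Just after step $j=m_t$, both $\theta$ and $\mu_t$ lie in $K_{t,m_t}$, so
$$\|\theta-\mu_t\|\le\operatorname{diam}K_{t,m_t}=\frac{2(L+\ell)}{\sqrt{m_t}} .$$
Each later step replaces $\theta$ by its nearest point $p$ in a ball containing $\mu_t$. By convexity of the ball, $\langle\theta-p,\mu_t-p\rangle\le0$, and hence $\|p-\mu_t\|\le\|\theta-\mu_t\|$. So the displayed bound still holds for the output $\widehat\mu_t$. Summing over $t\in\mathcal T$ bounds $R_T$. ∎

## 10. Proof of Corollary 6.2

Write $V(a,b):=\sum_{s=a+1}^b\|\mu_s-\mu_{s-1}\|$. Partition $\mathcal T$ from left to right into intervals $I=[a,b]$ of consecutive non-anomalous times. Extend each interval as far as possible subject to
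$$V(a,b)\sqrt{|I|}\le L .$$
Singletons satisfy this condition, so the partition exists. Let $N$ be the number of intervals.

If $t\in I=[a,b]$ and $j\le t-a+1$, then $\|b_{t,j}\|\le V(a,b)\le L/\sqrt j$. Hence $m_t\ge t-a+1$. Using $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz,
$$\sum_{t\in\mathcal T}m_t^{-1/2}\le\sum_I2\sqrt{|I|}\le2\sqrt{NT}.$$
Since $\ell\le L$, Theorem 6.1 gives $R_T\le8L\sqrt{NT}$.

It remains to bound $N$. At most $\Upsilon+1$ intervals end at $T$ or just before a corrupted time. For every other interval, maximality and $|I|+1\le2|I|$ give $V(a,b+1)\sqrt{2|I|}>L$. Equivalently,
$$1<\big(V(a,b+1)/L\big)^{2/3}\,(2|I|)^{1/3}.$$
The quantities $V(a,b+1)$ involve disjoint sets of increments, so they sum to at most $\Phi$. Summing the last display over these intervals and applying Hölder's inequality yields
$$N\le\Upsilon+1+(\Phi/L)^{2/3}(2T)^{1/3}.$$
The corollary follows from $\sqrt{x+y}\le\sqrt x+\sqrt y$ and $8\cdot2^{1/6}<9$. ∎

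## 11. Proofs from Section 5

Both proofs work on the event $\mathcal E$ of Section 9. For $t\in\mathcal T$, (2) gives $\bar X_{t,j}-X_t=b_{t,j}+\bar Z_{t,j}-Z_t$. Since $Z_t=\bar Z_{t,1}$, on $\mathcal E$ we have
$$\Big|\,\|\bar X_{t,j}-X_t\|-\|b_{t,j}\|\,\Big|\le\ell+\frac{\ell}{\sqrt j}. \tag{4}$$

### 11.1. Proof of Proposition 5.1

Let $n=T/2$. A window that does not cross the change point has zero bias. Hence $m_t=t$ for $t\le n$, and $m_t\ge t-n$ for $t>n$. The right side of $(\star)$ is therefore at most
$$4L\sum_{i=1}^n i^{-1/2}\le8L\sqrt n\le6L\sqrt T .$$

Every window has $|b_{t,j}|\le h$. By (4) and $h,\ell\le L/2$,
$$|\bar X_{t,j}-X_t|\le h+\ell+\frac{\ell}{\sqrt j}\le L+\frac{L}{2\sqrt j}.$$
So every window passes (3), and FITNESS outputs $\bar X_{t,t}$ at every time. For $n<t\le 2n$ we have $b_{t,t}=-hn/t$, and thus
$$|\widehat\mu_t-\mu_t|\ge\frac{hn}{t}-\frac{\ell}{\sqrt t}\ge\frac h2-\frac{\ell}{\sqrt n}.$$
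Summing over these $n$ times gives $R_T\ge hn/2-\ell\sqrt n\ge hT/4-\ell\sqrt T$. ∎

### 11.2. Proof of Proposition 5.2

By (4) and $\ell\le L$, every $j\le m_t$ passes (3), so $B_t\ge m_t$.

If $B_t=m_t$, then (2) bounds the error by $2L/\sqrt{m_t}$. If $B_t>m_t$, then since $B_t$ passes (3),
$$\|\widehat\mu_t-\mu_t\|\le\|\bar X_{t,B_t}-X_t\|+\|Z_t\|\le2L+\frac{2L}{\sqrt{m_t}} .$$

For the last assertion, it suffices to show that $B_t=m_t$ for every $t\in\mathcal T$. This is immediate if $m_t=t$. Otherwise $\|b_{t,m_t+1}\|>5L$, and (4) gives $\|\bar X_{t,m_t+1}-X_t\|>3L$. The length $m_t+1$ is then rejected, so again $B_t=m_t$. ∎
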